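\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}

\title{Optimal Sweep Complexity of Blockwise Cubic Regularization\\ at Every Level of Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockwise cubic Newton methods use the diagonal blocks of the Hessian and ignore the curvature between blocks. For $B$ blocks, Podorozhny (2026) bounds the number of sweeps to an $\eps$-stationary point by $\mathcal O(\sqrt B\,\eps^{-3/2})$, provided $\eps$ exceeds a floor set by the cross-block coupling. This paper removes the floor and determines the optimal dependence on $B$. Let the Hessian be $L$-Lipschitz, let the initial gap be $\Delta$, and count $B$ evaluations of a block gradient and block Hessian as one sweep. We prove that the optimal number of sweeps is
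\[
\Theta\Bigl(B^{-1/4}L^{1/2}\Delta\,\eps^{-3/2}
+\min\bigl\{\omega\Delta\,\eps^{-2},\ \omega^{1/2}L^{1/4}\Delta\,\eps^{-7/4}\bigr\}\Bigr),
\]
where $\omega$ measures the coupling over finite steps. If $\delta$ is the largest norm of the off-block Hessian, then $\delta\le\omega\le\lceil\log_2B\rceil\delta$. The upper bound is deterministic and needs no bound on the diagonal blocks. The lower bound holds for all randomized block methods. Above the earlier floor, the optimal sweep count therefore decreases with the number of blocks. Below it there are two further regimes, and the exponent $3/2$ is unattainable.
\end{abstract}

\section{Introduction}

Cubic regularization finds an $\eps$-stationary point of a non-convex function in $\mathcal O(T)$ steps, where
\[
T:=L^{1/2}\Delta\,\eps^{-3/2}
\]
\citep{nesterov2006}, and this order is optimal \citep{carmon2020}. For large models the full Hessian is too expensive. A common remedy is to split the variables into $B$ blocks and take a cubic step in one block at a time. This work asks how many such steps are needed.

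\par\medskip\noindent\textbf{Block cubic rates and the coupling floor.}
The worst case bound for block cubic steps is $\mathcal O(\eps^{-3})$ under cyclic selection \citep{amaral2022} and $\mathcal O(\eps^{-2})$ under greedy selection \citep{cristofari2026}. \citet{zhao2025} study random coordinate subspaces. \citet{podorozhny2026} recovers the exponent $3/2$ for the ARC-block method when the off-block Hessian has norm at most $\delta$ on the initial sublevel set. The main theorem of that paper gives
\begin{equation}\label{eq:source}
\Bigl\lceil\frac{12\sqrt B\,(2C_1)^{3/2}\Delta}{\eta_1M_{\min}\,\eps^{3/2}}\Bigr\rceil
\ \text{ sweeps for }\ \eps\ge\eps_\star=\frac{2B\delta^2}{C_1},
\qquad C_1=\bar C+\sqrt B\,L .
\end{equation}
Here $\eta_1<1$ is an acceptance threshold, $M_{\min}$ is the smallest cubic constant, and $\bar C\ge M_{\min}/2$ depends on the subsolver. The constant $C_1$ hides a further dependence on $B$. When $\bar C$ and $M_{\min}$ are of order $L$, the bound has order $B^{5/4}T$ and the floor has order $\sqrt B\,\delta^2/L$. No tuning brings the bound below order $B^{3/4}T$. Nothing is asserted for $\eps<\eps_\star$, and the accompanying curvature bound loses an additive $\delta$.

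\par\medskip\noindent\textbf{Inexact Hessians.}
The block-diagonal part of the Hessian approximates it to accuracy $\delta$. The accelerated method of \citet{adil2025} therefore applies. It needs $\mathcal O(T+\delta^{1/2}L^{1/4}\Delta\eps^{-7/4})$ sweeps up to a polylogarithmic factor, which is the best earlier bound that we know. \citet{chen2026} remove the logarithms for exact but lazily updated Hessians. Both methods evaluate a full gradient at every iteration, so these bounds do not fall below $T$ sweeps, however weak the coupling is.

\par\medskip\noindent\textbf{Lower bounds.}
The bound of \citet{carmon2020} gives $\Omega(T)$ queries, which is only $\Omega(T/B)$ sweeps. The exponent $7/4$ was shown to be optimal for deterministic first-order methods by \citet{zhou2026} and for randomized ones by \citet{zhang2026}. Those two results do not allow block Hessians and do not involve $B$ or the coupling.

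\par\medskip\noindent\textbf{Approach.}
Under weak coupling we let each block take as many cubic steps as it needs on a shifted objective, and then apply all block displacements together. Each block pays for its extra steps with its own decrease, so a block that is already stationary costs one query per pass. Under strong coupling we use the block-diagonal Hessian to precondition a three term recurrence. The lower bound combines a cascade of stages with a gate that stays closed until half of the blocks have advanced.

\begin{table}[h]
\centering\small
\caption{Order of the number of sweeps, with $\kappa=\omega/\sqrt{L\eps}$. The first row takes $\bar C$ and $M_{\min}$ of order $L$. The bounds in the first two rows also hold with $\delta$ in place of $\omega$. See Corollary~\ref{cor:delta} for ours.}
\begin{tabular}{lccc}
\toprule
 & $\kappa\le B^{-1/4}$ (above the floor) & $B^{-1/4}\le\kappa\le1$ & $\kappa\ge1$\\
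\midrule
\citet{podorozhny2026} & $B^{5/4}T$ & no bound & no bound\\
\citet{adil2025}, up to logarithms & $T$ & $T$ & $\sqrt\kappa\,T$\\
This work, upper and lower bound & $B^{-1/4}T$ & $\kappa T$ & $\sqrt\kappa\,T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{Fewer than $T$ sweeps under weak coupling.} Algorithm~\ref{alg:weak} needs $\mathcal O(1+B^{-1/4}T+\omega\Delta\eps^{-2})$ sweeps for every $\eps>0$ (Theorem~\ref{thm:weak}). Above the floor this improves the best tuning of \eqref{eq:source} by a factor $B$, and the bound of \citet{adil2025} by a factor $B^{1/4}$.
\item \textbf{A matching lower bound.} No randomized block method does better in any of the three regimes (Theorem~\ref{thm:main}).
\item \textbf{No floor under the original coupling hypothesis.} With $\delta$ bounded only on the sublevel set, Algorithm~\ref{alg:strong} attains the bound of \citet{adil2025} without logarithms (Theorem~\ref{thm:strong}). A randomized test also removes $\delta$ from the curvature bound (Proposition~\ref{prop:curv}).
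\end{itemize}

\section{Background}

\subsection{Problem setting}

Split $x\in\R^n$ into blocks $x_1,\dots,x_B$, and let $U_b$ embed block $b$ in $\R^n$. Write $g_b(x)=U_b^\top\nabla f(x)$ and $H_b(x)=U_b^\top\nabla^2f(x)U_b$. Let $D(x)$ be the block-diagonal matrix with blocks $H_b(x)$.

\begin{assumption}\label{ass:lip}
The Hessian of $f$ is $L$-Lipschitz with $L>0$, and $f(x^0)-\inf f\le\Delta$ at the starting point $x^0$.
\end{assumption}

This assumption is in force throughout. A \emph{block query} $(x,b)$ returns $f(x)$, $g_b(x)$ and $H_b(x)$. A \emph{block method} makes such queries adaptively at arbitrary points and then returns a point. We count $B$ queries as one \emph{sweep}, however they are distributed among the blocks. ARC-block is a block method that visits every block in each of its sweeps. One sweep suffices to evaluate $\nabla f(x)$ and $D(x)$.

\subsection{The cubic step}

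We use the Taylor bounds with remainders $L\norm s^3/6$ for $f$ and $L\norm s^2/2$ for $\nabla f$, and the trapezoid bound
\begin{equation}\label{eq:trap}
f(x+s)-f(x)\le\tfrac12\inner{\nabla f(x)+\nabla f(x+s)}{s}+\tfrac L{12}\norm s^3 .
\end{equation}
Let $\phi$ have an $L$-Lipschitz Hessian. A \emph{cubic step} for $\phi$ at $u$ is a global minimizer $d$ of $\inner{\nabla\phi(u)}d+\frac12\inner{\nabla^2\phi(u)d}d+\frac L6\norm d^3$. \citet{nesterov2006} show that
\begin{equation}\label{eq:cubic}
\phi(u+d)\le\phi(u)-\tfrac L{12}\norm d^3,\qquad
\norm{\nabla\phi(u+d)}\le L\norm d^2,\qquad
\nabla^2\phi(u+d)\succeq-\tfrac32L\norm d\,I .
\end{equation}

\section{Coupling and Global Complexity}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Coupling over a finite step}

Let $\delta(f)=\sup_x\norm{\nabla^2f(x)-D(x)}$. Let $\omega(f)$ be the least $\omega$ such that
\begin{equation}\label{eq:omega}
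\Bigl(\sum_{b=1}^B\norm{g_b(x+s)-g_b(x+U_bs_b)}^2\Bigr)^{1/2}\le\omega\norm s
\qquad\text{for all }x,s .
\end{equation}
The left side compares the gradient after a joint step with what each block sees after its own step. Both constants vanish for separable functions.

\begin{lemma}[Coupling]\label{lem:coupling}
\leavevmode
\begin{enumerate}
\item[(i)] $\delta(f)\le\omega(f)\le\lceil\log_2B\rceil\,\delta(f)$.
\item[(ii)] If $f(x)=\sum_bf_b(x_b)+\hat f(x)$ with twice differentiable terms, then $\omega(f)\le2\sup_x\norm{\nabla^2\hat f(x)}$.
\item[(iii)] $f(x+s)-f(x)\le\sum_b\bigl[f(x+U_bs_b)-f(x)\bigr]+\frac12\omega(f)\norm s^2$.
\end{enumerate}
\end{lemma}

The proof of (i) is the halving argument familiar from triangular truncation of matrices \citep{kwapien1970}. \citet{sun2015} used that truncation bound for cyclic descent on quadratics.

\subsection{The optimal number of sweeps}

For $\omega\ge0$ and $\eps>0$ put
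\[
\kappa=\frac{\omega}{\sqrt{L\eps}},\qquad
K^\star=T\bigl(B^{-1/4}+\min\{\kappa,\sqrt\kappa\}\bigr).
\]
This is the expression in the abstract.

\begin{theorem}[Blockwise complexity without a floor]\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $T\ge1$. There is a deterministic block method that, for every $f$ with $\omega(f)\le\omega$, uses at most $1+184K^\star$ sweeps and returns $\hat x$ with
\[
\norm{\nabla f(\hat x)}\le\eps,\qquad
\lmin(\nabla^2f(\hat x))\ge-5\sqrt{L\eps}-\delta(f).
\]
\item[(b)] Let $B\ge2$, $\omega>0$ and $\min\{T,K^\star\}\ge C$. For suitable block dimensions and every randomized block method using at most $cK^\star$ sweeps, there is an $f$ satisfying Assumption~\ref{ass:lip} and $\omega(f)\le\omega$ on which $\norm{\nabla f(\hat x)}>\eps$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

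\begin{corollary}[Bounds in terms of the off-block Hessian]\label{cor:delta}
Consider the class $\delta(f)\le\delta$, where $\delta>0$, $B\ge2$ and $T\ge1$. Put $\kappa_\delta=\delta/\sqrt{L\eps}$. An $\eps$-stationary point can be found in
\[
\mathcal O\Bigl(1+T\bigl(B^{-1/4}+\min\{\kappa_\delta\log B,\ 1+\sqrt{\kappa_\delta}\}\bigr)\Bigr)
\]
sweeps, and Theorem~\ref{thm:main}(b) holds with $\delta$ in place of $\omega$. In the range of that lower bound, the two bounds agree up to a constant if $\kappa_\delta\le B^{-1/4}/\log B$ or $\kappa_\delta\ge1$. Otherwise they agree up to $\mathcal O(\log B)$.
\end{corollary}

The condition $\kappa_\delta\le B^{-1/4}$ reads $\eps\ge\sqrt B\,\delta^2/L$. So the floor in \eqref{eq:source} marks, up to logarithms, the accuracy at which coupling begins to govern the cost of every block method.

\section{Shifted Block Passes for Weak Coupling}

Algorithm~\ref{alg:weak} has the form of a proximal Jacobi iteration \citep[cf.][]{bertsekas1989}. It differs from ARC-block in three ways. Each block objective carries a quadratic shift of the size of the coupling. Each block keeps stepping until its step is short. All blocks start from the same point.

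\begin{algorithm}[h]
\caption{Shifted block passes}\label{alg:weak}
\begin{algorithmic}[1]
\Require $x=x^0$, $L$, $\eps$, and $\omega\ge\omega(f)$; set $r=\bigl(\eps/(2\sqrt B\,L)\bigr)^{1/2}$
\Loop
\For{$b=1,\dots,B$}
\State $\phi_b(u):=f(x+U_bu)+\omega\norm u^2$;\quad $s_b\gets0$
\Repeat
\State $d\gets$ cubic step for $\phi_b$ at $s_b$;\quad $s_b\gets s_b+d$ \Comment{one block query}
\Until{$\norm d\le r$}
\EndFor
\State $x\gets x+s$
\If{$6\omega\norm s\le\eps$} \Return $x$ \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Weak coupling rate]\label{thm:weak}
For every $\eps>0$, Algorithm~\ref{alg:weak} stops within
\[
1+34\,B^{-1/4}T+72\,\omega\Delta\eps^{-2}
\]
sweeps. Its output satisfies $\norm{\nabla f(\hat x)}\le\eps$ and $\lmin(\nabla^2f(\hat x))\ge-2\sqrt{L\eps}-3\omega$.
\end{theorem}

The exponent $-1/4$ has a simple source. Each block must reach accuracy of order $\eps/\sqrt B$. A long step then gains at least a constant times $B^{-3/4}\eps^{3/2}/\sqrt L$, and all blocks draw on the same budget $\Delta$. Hence there are $\mathcal O(B^{3/4}T)$ long steps in total.

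\section{A Recurrence for Strong Coupling}

Algorithm~\ref{alg:strong} runs an undamped heavy-ball recurrence and restarts it when the velocity becomes large. Restarted momentum with an averaged output is due to \citet{li2023}, and \citet{marumo2025} analyze the undamped form. Preconditioning by an approximate Hessian follows \citet{adil2025}. The correction $v_N/N$ in the last line is what lets our analysis avoid both logarithms and a bound on $\norm D$.

\begin{algorithm}[h]
\caption{Block-preconditioned recurrence}\label{alg:strong}
\begin{algorithmic}[1]
\Require $x=x^0$, $L$, $\eps$, $\delta$; set $r=\sqrt{\eps/(6L)}$, $\lambda=Lr$, $N=\lceil\sqrt{1+\delta/\lambda}\,\rceil$, $\mu=4N^2\lambda$, $\nu=r/N$
\State start an epoch: evaluate $\nabla f(x)$ and $D=D(x)$
\If{$\lmin(D)<-\lambda$}
\State take a unit bottom eigenvector $u$ of $D$ supported in one block, with $\inner{\nabla f(x)}u\le0$
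\State $x\gets x+ru$;\quad go to line 1
\EndIf
\State $P\gets D+\mu I$;\quad $z_0\gets x$;\quad $v_0\gets0$
\For{$k=1,\dots,N$}
\State $v_k\gets v_{k-1}-P^{-1}\nabla f(z_{k-1})$;\quad $z_k\gets z_{k-1}+v_k$
\If{$\norm{v_k}>\nu$}
\State $x\gets z_0+\nu v_1/\norm{v_1}$ if $k=1$, and $x\gets z_{k-1}+v_k/2$ otherwise;\quad go to line 1
\EndIf
\EndFor
\State \Return $\hat x=\frac1N\sum_{j=0}^{N-1}z_j+v_N/N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Strong coupling rate]\label{thm:strong}
Suppose $\norm{\nabla^2f(x)-D(x)}\le\delta$ whenever $f(x)\le f(x^0)$, and put $\kappa_\delta=\delta/\sqrt{L\eps}$. For every $\eps>0$, Algorithm~\ref{alg:strong} stops within $2(1+45T)(1+\sqrt{\kappa_\delta})$ sweeps. Its output satisfies $\norm{\nabla f(\hat x)}\le\eps$ and
\[
\lmin(\nabla^2f(\hat x))\ge-\sqrt{L\eps}-\norm{\nabla^2f(x)-D(x)}\ge-\sqrt{L\eps}-\delta,
\]
where $x$ is the starting point of the last epoch.
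\end{theorem}

A preconditioned form of the Chebyshev search of \citet{allenzhu2018} finds the negative curvature that the diagonal blocks miss.

\begin{proposition}[No floor in the curvature]\label{prop:curv}
Under the same hypothesis, let $\pi\in(0,1)$. A randomized variant of Algorithm~\ref{alg:strong} returns $\hat x$ with $\norm{\nabla f(\hat x)}\le\eps$ and, with probability at least $1-\pi$, $\lmin(\nabla^2f(\hat x))\ge-2\sqrt{L\eps}$. Its sweep bound is larger by a factor $\mathcal O(\log(2nN(1+T)/\pi))$.
\end{proposition}

\section{The Lower Bound}

The construction has three ingredients from earlier work. Path quadratics read through their far end come from \citet{zhou2026}. Gated positive forcing between stages, its analysis by two projections, and the Gaussian completion of a random rotation appear in \citet{zhang2026}; see also \citet{chewi2023} for the last of these. Independent chains sharing one budget are standard for finite sums \citep{woodworth2016}. We add a gate that charges a constant fraction of the blocks at no cost in smoothness, and a reduction that withstands block Hessian queries.

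\subsection{A cascade with many lanes}

A \emph{link} is a matrix $A\succeq I$ together with unit vectors $u,v$ such that
\[
u^\top A^{-1}u=v^\top A^{-1}v,\qquad u^\top A^{-1}v\ge1/110 .
\]
The \emph{trivial link} is $A=u=v=1$. The \emph{path link} of order $N\ge1$ is $A=I+N^2\,\mathrm{tridiag}(-1,2,-1)$ on $\R^{3N}$. Its vector $u$ equals $N^{-1/2}$ on the first $N$ entries and zero elsewhere, and $v$ is defined likewise on the last $N$ entries.

Fix smooth nondecreasing functions $\Psi,\Phi\ge0$. Let $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. Let $\Phi'$ have compact support, with $\Phi'\ge550$ on $[-1,551]$. For $\beta\in\R^p$ put
\[
e=p^{-1/2}(1,\dots,1),\qquad \beta^\perp=\beta-\inner e\beta e,\qquad
\gamma(\beta)=\inner e\beta-\sqrt{1+\norm{\beta^\perp}^2}.
\]
A \emph{cascade} with $J$ stages and $p$ lanes has vector variables $y_{t,j}$ for $1\le t\le J$ and $1\le j\le p$. Set $\alpha_t=\sum_je_j\,u^\top y_{t,j}$, $\beta_t=(v^\top y_{t,j})_{j\le p}$, $\gamma_t=\gamma(\beta_t)$ and $\gamma_0=2$. The cascade is the function
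\begin{equation}\label{eq:cascade}
F_0(y)=\tfrac12\sum_{t,j}y_{t,j}^\top Ay_{t,j}+G(y),\qquad
G(y)=-\sum_{t=1}^J\Psi(\gamma_{t-1})\,\Phi(\alpha_t).
\end{equation}

\begin{lemma}[Cascade]\label{lem:cascade}
The path link is a link. For every cascade the following hold.
\begin{enumerate}
\item[(i)] $\nabla G$ is bounded, $-C'J\le G\le0$, and $\norm{\nabla^2G},\norm{\nabla^3G}\le C'$, with $C'$ absolute.
\item[(ii)] If $\beta$ is within distance $1/2$ of a vector with at most $p/2$ nonzero entries, then $\gamma(\beta)<1$.
\item[(iii)] If $\gamma_J<2$, then $\norm{\nabla F_0(y)}>1$.
\end{enumerate}
\end{lemma}

\subsection{Reduction from randomized block methods}

Let $F_0(y)=\frac12y^\top\mathcal Ay+G(y)$ be a function on $\R^m$, whose coordinates are split into $B$ blocks. Assume that $\mathcal A\succeq I$ and that each diagonal block of $\mathcal A$ is a multiple of the identity. Assume that $G$ is smooth and bounded, with bounded derivatives up to order three.

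For a set $S$ of coordinates, call $y$ \emph{$S$-small} if its part outside $S$ has norm at most $1/2$. We say that $F_0$ \emph{resists $q$ queries at level $\vartheta$} if every sequence of blocks $b_1,\dots,b_q$ has associated sets $S_0\subseteq\dots\subseteq S_q$, with $S_i$ determined by $b_1,\dots,b_i$, such that:
\begin{enumerate}
\item[(R1)] if $z$ is supported on $S_{i-1}$, then block $b_i$ of $\mathcal Az$ is supported on $S_i$;
\item[(R2)] if $y$ is $S_{i-1}$-small, then the block-$b_i$ gradient and Hessian of $G$ at $y$ are supported on $S_i$ and $S_i\times S_i$;
\item[(R3)] if $y$ is $S_q$-small, then $\norm{\nabla F_0(y)}>\vartheta$.
\end{enumerate}

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Let $w$ be the first unit vector of $\R^M$. The \emph{lift} of $F_0$ is the function on $m\times M$ matrices, with the Frobenius norm, given by
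\[
F(Y)=\tfrac12\operatorname{tr}(Y^\top\mathcal AY)+\chi(\norm Y^2/R^2)\,G(Yw).
\]
Block $Y_b$ consists of the rows in block $b$. For orthogonal maps $O_b$ of the block spaces, put $F_O(x)=F(O_1^\top x_1,\dots,O_B^\top x_B)$.

\begin{lemma}[Hiding]\label{lem:hide}
Suppose $F_0$ resists $q$ queries at level $\vartheta$. Let $R$ be sufficiently large, let $M\ge64R^2(q+1)m$, and let the $O_b$ be independent and Haar distributed. Then every randomized block method making at most $q$ queries to $F_O$ returns a point with $\norm{\nabla F_O}>\vartheta$ with probability at least $3/4$.
\end{lemma}

We apply this lemma to two instances. In the first, each block carries its own cascade. In the second, each lane of a single cascade alternates between two blocks.

\section{Conclusion and Limitations}

Theorem~\ref{thm:main} determines the sweep complexity up to an absolute constant, jointly in $B$, $L$, $\Delta$, $\eps$ and $\omega$. In terms of $\delta$, a factor of at most $\log B$ remains open for $B^{-1/4}/\log B<\kappa_\delta<1$. The $B^{-1/4}$ rate uses a global coupling bound, and under the sublevel hypothesis alone we prove only Theorem~\ref{thm:strong} and Proposition~\ref{prop:curv}. The upper bounds are for modified methods that know $L$, not for ARC-block as published. The lower bound uses blocks of high dimension and charges separately for each block gradient.

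\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(i) Replace $s$ by $ts$ in \eqref{eq:omega}, divide by $t$, and let $t\downarrow0$. The left side tends to $\norm{(\nabla^2f(x)-D(x))s}$, so $\delta(f)\le\omega(f)$.

For a set $I$ of blocks, let $s_I$ be $s$ with the other blocks zeroed, and let $g_I$ be the part of the gradient in $I$. Take partitions $\mathcal P_0,\dots,\mathcal P_k$ of the blocks, with $k=\lceil\log_2B\rceil$. Here $\mathcal P_0$ has one part, $\mathcal P_k$ consists of singletons, and each refinement splits a part into at most two. Let $\Gamma_j$ be the vector whose component in $I\in\mathcal P_j$ is $g_I(x+s_I)$.

Suppose $I$ splits into $I'$ and $I''$. The $(I',I'')$ submatrix of the Hessian is a submatrix of $\nabla^2f-D$. Integration along $s_{I''}$ therefore gives
\[
\norm{g_{I'}(x+s_I)-g_{I'}(x+s_{I'})}\le\delta(f)\norm{s_{I''}},
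\]
and the same holds with $I'$ and $I''$ exchanged. Summing squares yields $\norm{\Gamma_j-\Gamma_{j+1}}\le\delta(f)\norm s$. The left side of \eqref{eq:omega} is $\norm{\Gamma_0-\Gamma_k}\le k\,\delta(f)\norm s$.

(ii) The terms $f_b$ cancel in \eqref{eq:omega}. Let $\ell=\sup\norm{\nabla^2\hat f}$. Both $\nabla\hat f(x+s)$ and the vector with blocks $U_b^\top\nabla\hat f(x+U_bs_b)$ lie within $\ell\norm s$ of $\nabla\hat f(x)$.

(iii) The function $s\mapsto f(x+s)-f(x)-\sum_b[f(x+U_bs_b)-f(x)]$ vanishes at $0$. By \eqref{eq:omega} its gradient has norm at most $\omega(f)\norm s$. Integrate along the ray from $0$ to $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Each $\phi_b$ is bounded below and has an $L$-Lipschitz Hessian. Call a step \emph{long} if $\norm d>r$. By \eqref{eq:cubic} every inner loop terminates.

\emph{Query count.} Consider a pass from $x$ to $x^+=x+s$ with $m$ long steps in total. It makes $B+m$ queries. By \eqref{eq:cubic}, $\sum_b[\phi_b(s_b)-\phi_b(0)]\le-mLr^3/12$. Lemma~\ref{lem:coupling}(iii) then gives
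\[
f(x^+)\le f(x)-\tfrac{L}{12}r^3\,m-\tfrac\omega2\norm s^2 .
\]
If $\omega=0$ there is one pass. Otherwise each pass except the last has $\norm s>\eps/(6\omega)$ and lowers $f$ by at least $\eps^2/(72\omega)$. So there are at most $1+72\omega\Delta\eps^{-2}$ passes. The whole run has at most $12\Delta/(Lr^3)=12\cdot2^{3/2}B^{3/4}T\le34B^{3/4}T$ long steps. Dividing the number of queries by $B$ gives the sweep bound.

\emph{Gradient.} The last step in block $b$ is short, so
\[
\norm{g_b(x+U_bs_b)+2\omega s_b}\le Lr^2=\eps/(2\sqrt B).
\]
With \eqref{eq:omega} this gives $\norm{\nabla f(x^+)}\le\eps/2+3\omega\norm s$. In the last pass the right side is at most $\eps$.

\emph{Curvature.} In the last pass, \eqref{eq:cubic} gives $H_b(x+U_bs_b)\succeq-(2\omega+\frac32Lr)I$. Put
\[
\psi(u)=g_b(x^++U_bu)-g_b(x+U_b(s_b+u)).
\]
The two arguments differ only outside block $b$, so $\norm{\psi(u)}\le\delta(f)\norm s\le\eps/6$ for all $u$. The Jacobian of $\psi$ is $2L$-Lipschitz. For unit $u$ and $t>0$, Taylor's bound at $\pm tu$ gives $2t\norm{\psi'(0)u}\le\eps/3+2Lt^2$. Taking $t=\sqrt{\eps/(6L)}$, we obtain
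\[
\norm{H_b(x^+)-H_b(x+U_bs_b)}=\norm{\psi'(0)}\le2\sqrt{L\eps/6}.
\]
Now $Lr\le\sqrt{L\eps/2}$ and $3/(2\sqrt2)+2/\sqrt6<2$, so $D(x^+)\succeq-(2\omega+2\sqrt{L\eps})I$. Adding the off-block part costs at most $\delta(f)\le\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We show that every epoch that does not return lowers $f$ by at least $Lr^3/3$. By induction, every epoch then starts at a point $x$ of the sublevel set, where $H=\nabla^2f(x)$ satisfies $\norm{H-D}\le\delta$.

If $\lmin(D)<-\lambda$, then $u^\top Hu=u^\top Du<-\lambda$. Hence
\begin{equation}\label{eq:neg}
f(x+ru)\le f(x)-\tfrac12\lambda r^2+\tfrac L6r^3=f(x)-\tfrac L3r^3 .
\end{equation}
Assume from now on that $D\succeq-\lambda I$. We have $\mu\ge4(\lambda+\delta)$ and $\mu\nu^2=4Lr^3$. For $\norm{z-x}\le r$ we have $\norm{\nabla^2f(z)-D}\le\delta+\lambda\le\mu/4$, and so
\begin{equation}\label{eq:P}
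P\succeq\tfrac34\mu I,\qquad \nabla^2f(z)\preceq P,\qquad \norm{P-\nabla^2f(z)}\le\tfrac54\mu .
\end{equation}
The recurrence states that $\nabla f(z_j)=P(v_j-v_{j+1})$.

\emph{Restart at $k=1$.} The step is $d=tv_1$ with $0<t<1$ and $\norm d=\nu$. Thus $\inner{\nabla f(x)}d=-t^{-1}\inner{Pd}d\le-\inner{Pd}d$, and
\[
f(x+d)-f(x)\le-\tfrac12\inner{Pd}d+\tfrac L6\nu^3\le-\bigl(\tfrac32-\tfrac16\bigr)Lr^3 .
\]

\emph{Restart at $k\ge2$.} Here $N\ge2$, and $\norm{v_j}\le\nu$ for $j<k$. So $z_0,\dots,z_{k-1}$ lie within $r$ of $x$. Let $\bar H$ be the average Hessian on the segment $[z_{k-2},z_{k-1}]$. Subtracting consecutive steps of the recurrence gives
\[
v_k=v_{k-1}-v_{k-2}+P^{-1}(P-\bar H)v_{k-1},
\]
so $\norm{v_k}\le(2+\frac53)\nu\le4\nu$ by \eqref{eq:P}. Next sum \eqref{eq:trap} along the iterates. Since $v_0=0$, the sum telescopes:
\[
f(z_{k-1})-f(x)\le\tfrac12\sum_{j=1}^{k-1}\inner{P(v_{j-1}-v_{j+1})}{v_j}+\tfrac{L}{12}N\nu^3
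=-\tfrac12\inner{Pv_{k-1}}{v_k}+\tfrac L{12}N\nu^3 .
\]
Taylor's bound at $z_{k-1}$ and \eqref{eq:P} give
\[
f(z_{k-1}+\tfrac12v_k)-f(z_{k-1})\le\tfrac12\inner{P(v_{k-1}-v_k)}{v_k}+\tfrac18\inner{Pv_k}{v_k}+\tfrac L6(2\nu)^3 .
\]
Add the two inequalities. Using $\norm{v_k}>\nu$, $N\nu^3\le r^3/4$ and $\nu^3\le r^3/8$, the change in $f$ is at most
\[
-\tfrac38\inner{Pv_k}{v_k}+\bigl(\tfrac1{48}+\tfrac16\bigr)Lr^3\le-\bigl(\tfrac98-\tfrac3{16}\bigr)Lr^3<-\tfrac L3r^3 .
\]

\emph{Output.} Put $a=v_N/N$. Then $\norm a\le r/N^2$ and $\frac1N\sum_{j<N}\nabla f(z_j)=-Pa$. Also $\norm{\hat x-x}\le(\frac{N-1}2+\frac1N)\nu\le r$. On the ball of radius $r$ about $x$, the gradient is within $Lr^2/2$ of its linearization at $x$. Apply this at $\hat x$ and at each $z_j$ to get
\[
\norm{\nabla f(\hat x)}\le\norm{(H-P)a}+Lr^2\le\tfrac54\mu r/N^2+Lr^2=6Lr^2=\eps .
\]
Moreover $\nabla^2f(\hat x)\succeq H-\lambda I\succeq-(2\lambda+\norm{H-D})I$, and $2\lambda\le\sqrt{L\eps}$.

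There are at most $1+3\Delta/(Lr^3)\le1+45T$ epochs. Each uses at most $N\le2(1+\sqrt{\kappa_\delta})$ sweeps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Before returning $\hat x$, run the following test at the starting point $x$ of the epoch. Let $H=\nabla^2f(x)$ and $W=P^{-1/2}(H+\lambda I)P^{-1/2}$. Since $-\delta I\preceq H+\lambda I\preceq P$, we have $\norm W\le1$. Draw a uniform unit vector $\xi$, and let $y=\mathsf T_m(I-W)\xi$, where $\mathsf T_m$ is the Chebyshev polynomial of the first kind.

Approximate $y$ by the three term recurrence, replacing each product $Hz$ by $(\nabla f(x+hz)-\nabla f(x))/h$. This costs one sweep and has error at most $Lh\norm z^2/2$. Choose each $h$ so that the product with $W$ has error at most $100^{-m}$. By induction on the recurrence, $\norm y\le5^m$ and the result $\tilde y$ satisfies $\norm{\tilde y-y}\le(7/100)^m$. Hence $|\tilde y^\top W\tilde y-y^\top Wy|<1$.

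If $\tilde y\ne0$, let $u$ be a unit multiple of $P^{-1/2}\tilde y$ with $\inner{\nabla f(x)}u\le0$. If $f(x+ru)\le f(x)-Lr^3/3$, start a new epoch at $x+ru$. In every other case return $\hat x$. There are still at most $1+45T$ epochs.

Suppose $\lmin(H)<-2\lambda$. A unit bottom eigenvector $u_0$ of $H$ has $u_0^\top Pu_0\le\mu+\delta\le5N^2\lambda$. Therefore $\lmin(W)\le-\sigma$, where $\sigma=1/(5N^2)$. Put $\pi'=\pi/(1+45T)$. With probability at least $1-\pi'$, the component of $\xi$ along a fixed bottom eigenvector of $W$ has magnitude at least $\pi'/\sqrt n$. We have $|\mathsf T_m|\le1$ on $[0,1]$ and $\mathsf T_m\ge\frac12(1+\sqrt\sigma)^m$ on $[1+\sigma,\infty)$. On that event,
\[
y^\top Wy\le1-\sigma(1+\sqrt\sigma)^{2m}\pi'^2/(4n)\le-1
\]
for a suitable $m=\mathcal O(N\log(2nN/\pi'))$. Then $\tilde y^\top W\tilde y<0$, so $u^\top Hu<-\lambda$, and the method continues by \eqref{eq:neg}.

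By a union bound over the epochs, with probability at least $1-\pi$ the last epoch has $\lmin(H)\ge-2\lambda$. This gives $\lmin(\nabla^2f(\hat x))\ge-3\lambda\ge-2\sqrt{L\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\kappa\le1$, use Theorem~\ref{thm:weak}, noting that $\omega\Delta\eps^{-2}=\kappa T$ and $3\omega\le3\sqrt{L\eps}$. If $\kappa>1$, use Theorem~\ref{thm:strong} with $\delta=\omega$. Its bound is at most $184\sqrt\kappa\,T$ because $T\ge1$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
For the path link, $u^\top A^{-1}u=v^\top A^{-1}v$ by reflection. Define $\theta>0$ by $2\cosh\theta=2+N^{-2}$, so that $\theta\le1/N$. For $i\le k$ and $k'=3N+1-k$, the inverse of this tridiagonal matrix is
\[
(A^{-1})_{ik}=\frac{\sinh(i\theta)\,\sinh(k'\theta)}{N^2\sinh\theta\,\sinh((3N+1)\theta)}\ge\frac{ik'}{N^3\sinh4}.
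\]
Here we used $\sinh(i\theta)\ge i\sinh\theta$, $\sinh(k'\theta)\ge k'\theta$ and $\sinh(4N\theta)\le N\theta\sinh4$. Summing over $i,k'\le N$ and dividing by $N$ gives $u^\top A^{-1}v\ge1/(4\sinh4)>1/110$.

(i) The linear maps $y_t\mapsto\alpha_t$ and $y_t\mapsto\beta_t$ have norm $1$. The derivatives of $\gamma$ of orders one to three are bounded independently of $p$. So each summand of $G$, and each of its first three derivatives, is bounded by an absolute constant. Summand $t$ involves only stages $t-1$ and $t$. For $k=2,3$ and a direction $h$, with $h_0=0$,
\[
\sum_t\bigl(\norm{h_{t-1}}^2+\norm{h_t}^2\bigr)^{k/2}\le2^{k/2}\norm h^k .
\]
This bounds the symmetric forms $\nabla^2G$ and $\nabla^3G$.

(ii) If $\beta'$ has at most $p/2$ nonzero entries, then $\inner e{\beta'}^2\le\norm{\beta'}^2/2$. Thus $\inner e{\beta'}\le\norm{\beta'^\perp}$ and $\gamma(\beta')<0$. The gradient $\nabla\gamma(\beta)=e-\beta^\perp/\sqrt{1+\norm{\beta^\perp}^2}$ has norm at most $\sqrt2$. Hence $\gamma(\beta)<\sqrt2/2<1$.

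(iii) Suppose $\norm{\nabla F_0(y)}\le1$, and let $t$ be the first index with $\gamma_t<2$. Then $\Psi(\gamma_{t-1})=1$, and the gradient with respect to $y_{t,j}$ is
\[
Ay_{t,j}-a\,e_j\,u-a'\,\partial_j\gamma(\beta_t)\,v,\qquad
a=\Phi'(\alpha_t)\ge0,\quad a'=\Psi'(\gamma_t)\Phi(\alpha_{t+1})\ge0,
\]
where $a'=0$ if $t=J$. Put $c_1=u^\top A^{-1}v$ and $c_2=u^\top A^{-1}u$. By Cauchy--Schwarz, $1/110\le c_1\le c_2\le1$. Multiply the gradient by $v^\top A^{-1}$ and by $u^\top A^{-1}$, and use $\inner e{\nabla\gamma}=1$. This gives
\[
\beta_t=c_1a\,e+c_2a'\,\nabla\gamma(\beta_t)+\zeta,\qquad
\alpha_t=c_2a+c_1a'+\zeta',\qquad \norm\zeta\le1,\ |\zeta'|\le1 .
\]
The component of the first equation orthogonal to $e$ is
\[
\Bigl(1+\frac{c_2a'}{\sqrt{1+\norm{\beta_t^\perp}^2}}\Bigr)\beta_t^\perp=\zeta^\perp ,
\]
so $\norm{\beta_t^\perp}\le1$. Since $\gamma_t<2$, we get $\inner e{\beta_t}<2+\sqrt2$. The component along $e$ now gives $c_1a+c_2a'<5$, and so $a+a'<550$. The second equation then places $\alpha_t$ in $[-1,551]$. There $a=\Phi'(\alpha_t)\ge550$, a contradiction.
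\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Condition on the random seed of the method. We may assume that it makes exactly $q$ queries $(x^i,b_i)$. Denote its output by $x^{q+1}$, and put $S_{q+1}=S_q$. For a subspace $V\subseteq\R^M$ and a coordinate set $S$, let $\mathcal E_b(V,S)$ be the space of block-$b$ matrices $Z+zw^\top$ such that the rows of $Z$ lie in $V$ and $z$ is supported on $S$.

We disclose information about the $O_b$ step by step and maintain the following invariant. After step $i$, the restriction of $O_b$ to $\mathcal E_b(V_i,S_i)$ is known for every $b$. Given all disclosed data, the $O_b$ are independent, and each is uniform among the orthogonal maps with that restriction. Start with $V_0=\{0\}$ and disclose the corresponding restrictions.

\emph{Step $i$.} Suppose $x^i$, and $b_i$ if $i\le q$, are functions of the disclosed data. Put $Y_b=O_b^\top x^i_b$ and $\mathcal E_b=\mathcal E_b(V_{i-1},S_{i-1})$. By the invariant, $Y_b$ is a known element of $\mathcal E_b$ plus a known multiple of a uniform unit vector in $\mathcal E_b^\perp$. Multiply that unit vector by an independent chi-distributed radius, and add an independent standard Gaussian element of $\mathcal E_b$. The result is a standard Gaussian matrix $\Xi^i_b$, independent of the past and independent across blocks. If the known multiple is zero, draw $\Xi^i_b$ afresh.

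Disclose every $\Xi^i_b$. This reveals $Y_b$ and nothing else about $O_b$. Let $V_i$ be spanned by $V_{i-1}$ and the rows of all the $\Xi^i_b$. Then
\begin{equation}\label{eq:span}
Y_b\in\mathcal E_b(V_i,S_{i-1})\qquad\text{for every }b .
\end{equation}
Next disclose $O_b$ on $\mathcal E_b(V_i,S_i)$. This subspace is determined by disclosed data and contains $\mathcal E_b$ and $Y_b$, so the invariant is restored. Let $\Pi_i$ be the projector onto $V_i$. Declare \emph{failure} and stop if $\norm{\Pi_iw}>1/(4R)$.

\emph{The answer is determined by the disclosed data.} Suppose there is no failure, and let $i\le q$. If $\norm Y>2R$, the term containing $G$ vanishes near $Y$. Otherwise, by \eqref{eq:span}, the rows of $Y$ outside $S_{i-1}$ lie in $V_i$. The part of $y=Yw$ outside $S_{i-1}$ then has norm at most $\norm Y\norm{\Pi_iw}\le1/2$, so (R2) applies.

Let $b=b_i$. The block gradient of $F$ at $Y$ is a linear combination of $(\mathcal AY)_b$, $Y_b$ and, when $\norm Y\le2R$, $\nabla_bG(y)w^\top$. All of these lie in $\mathcal E_b(V_i,S_i)$, by (R1), \eqref{eq:span} and (R2). By the product rule, the block Hessian of $F$ is a multiple of the identity plus a symmetric operator with range in the same space. This uses the assumption on the diagonal blocks of $\mathcal A$. Since $Y$ is known and $O_b$ is known on this space, the value, block gradient and block Hessian of $F_O$ at $x^i$ are all known. Hence the next query, or the output, is a function of the disclosed data, and the induction continues.

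\emph{Probability of failure.} After a failure, continue the sequence $\Xi^i_b$ with fresh Gaussians. Then $V_{q+1}$ is spanned by $(q+1)m$ independent standard Gaussian vectors, so $\mathbb E\norm{\Pi_{q+1}w}^2=(q+1)m/M$. By Markov's inequality, failure has probability at most $16R^2(q+1)m/M\le1/4$.

\emph{The output.} Suppose there is no failure, and let $Y$ correspond to $x^{q+1}$. If $\norm Y<R$, then $Yw$ is $S_q$-small as above, and $\nabla F(Y)w=\nabla F_0(Yw)$ has norm greater than $\vartheta$ by (R3). If $\norm Y\ge R$, then $\norm{\mathcal AY}\ge R$. The gradient of the term containing $G$ is bounded independently of $R\ge1$ and $M$. So $\norm{\nabla F(Y)}>\vartheta$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We take $x^0=0$.

\emph{First instance.} Give each block its own cascade with $J$ stages, one lane and the trivial link, and let $F_0$ be their sum. Then $\mathcal A=I$ and $\gamma_t=y_t-1$. Let $S_i$ contain the first $\min\{k_b,J\}$ coordinates of block $b$, where $k_b$ counts the occurrences of $b$ among $b_1,\dots,b_i$. Condition (R1) is immediate.

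Suppose $y$ is $S_{i-1}$-small and $k$ coordinates of block $b_i$ lie in $S_{i-1}$. In that block $\gamma_t<1$ for all $t>k$. Near $y$, the block's part of $G$ therefore depends only on its first $k+1$ coordinates, which gives (R2).

After $q=\lfloor BJ/2\rfloor$ queries, at least $B/2$ blocks have $k_b<J$. At an $S_q$-small point each of these has gradient norm greater than $1$, by Lemma~\ref{lem:cascade}(iii). So $F_0$ resists $\lfloor BJ/2\rfloor$ queries at level $\sqrt{B/2}$.

\emph{Second instance.} Take one cascade with $J$ stages, $p=\lfloor B/2\rfloor$ lanes and the path link of order $N$. Put the odd entries of every $y_{t,j}$ in block $2j-1$ and the even entries in block $2j$. The corresponding diagonal blocks of $\mathcal A$ equal $(1+2N^2)I$. If $B$ is odd, let the last block be one extra coordinate that contributes half its square and belongs to every $S_i$.

Let $\tau=\lceil Np/2\rceil$ and $q=J\tau-1$. Write $i=(t-1)\tau+k$ with $0\le k<\tau$. Let $k_j$ count how many of the last $k$ labels among $b_1,\dots,b_i$ equal $2j-1$ or $2j$. Let $S_i$ contain all stages before $t$ and, for each $j$, the first $\min\{N+k_j,3N\}$ entries of $y_{t,j}$. These sets are nested, and (R1) holds because $A$ is tridiagonal.

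Since $k<Np/2$, fewer than $p/2$ lanes have $k_j>N$. In the other lanes, $S_i$ misses the support of $v$ at stage $t$. If $y$ is $S_i$-small, Lemma~\ref{lem:cascade}(ii) thus gives $\gamma_{t'}<1$ for all $t'\ge t$. Near $y$, the function $G$ then depends only on the earlier stages and on $\alpha_t$, hence only on coordinates in $S_i$. This proves (R2). For $i=q$ it gives $\gamma_J<1$, and Lemma~\ref{lem:cascade}(iii) proves (R3). So $F_0$ resists $J\tau-1$ queries at level $1$.

\emph{Constants of the lifts.} The derivatives of order $k=1,2,3$ of $\chi(\norm Y^2/R^2)$ are $\mathcal O(R^{-k})$, uniformly in $M$. So the second and third derivatives of $\chi\cdot G(Yw)$ equal $\chi$ times those of $G(Yw)$, up to an error $\mathcal O(1/R)$ that is uniform in $M$. Also $F(0)-\inf F\le\sup|G|$, because $G\le0$. Blockwise rotations preserve all the constants involved. By Lemmas~\ref{lem:cascade}(i) and~\ref{lem:coupling}, there is an absolute $C_0\ge1$ for which the following hold when $R$ is large.
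\begin{itemize}
\item In both instances $F_O$ has a $C_0$-Lipschitz Hessian.
\item In the first instance the gap is at most $C_0BJ$. Since $F_0$ is separable, $\delta(F_O)=\mathcal O(1/R)$, so $\omega(F_O)\to0$ as $R\to\infty$.
\item In the second instance the gap is at most $C_0J$. Since $\norm{\mathcal A}\le1+4N^2$, we have $\omega(F_O)\le C_0N^2$.
\end{itemize}

\emph{Scaling.} Put $f(x)=\eta\ell\,F_O(x/\ell)$. This multiplies gradients by $\eta$, the coupling by $\eta/\ell$, the Lipschitz constant of the Hessian by $\eta/\ell^2$, and the gap by $\eta\ell$. Let $C=4C_0^2$.

If $B^{-1/4}\ge\min\{\kappa,\sqrt\kappa\}$, use the first instance with
\[
\eta=\eps\sqrt{2/B},\qquad \ell=C_0\sqrt{\eta/L},\qquad J=\bigl\lfloor B^{-1/4}T/(2C_0^2)\bigr\rfloor .
\]
Then $J\ge1$, since $B^{-1/4}T\ge K^\star/2$. Assumption~\ref{ass:lip} holds, and $\omega(f)\le\omega$ for large $R$. Lemma~\ref{lem:hide} applies to every method using at most $J/2$ sweeps, and $J/2=\Omega(K^\star)$.

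Otherwise use the second instance, with $\bar\kappa=\min\{1,\kappa\}$ and
\[
\eta=\eps,\qquad \ell=\frac{C_0}{\bar\kappa}\sqrt{\eps/L},\qquad
N=\max\{1,\lfloor\sqrt\kappa\rfloor\},\qquad J=\bigl\lfloor\bar\kappa T/C_0^2\bigr\rfloor .
\]
Then $J\ge1$, since $\bar\kappa T\ge\min\{T,K^\star/2\}$. Assumption~\ref{ass:lip} holds, and $\omega(f)\le N^2\bar\kappa\sqrt{L\eps}\le\omega$. As $p\ge B/3$, Lemma~\ref{lem:hide} applies to every method using fewer than $JN/6$ sweeps. Finally $N\bar\kappa\ge\frac12\min\{\kappa,\sqrt\kappa\}$, so $JN/6=\Omega(K^\star)$.

In both cases the output has $\norm{\nabla f}>\eps$ with probability at least $3/4$ over $O$ and the seed. Some fixed $O$ therefore attains this probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Use the better of Theorem~\ref{thm:weak}, with $\omega=\lceil\log_2B\rceil\delta$, and Theorem~\ref{thm:strong}. The lower bound transfers because $\omega(f)\le\delta$ implies $\delta(f)\le\delta$.
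\end{proof}

\section{Deferred Remarks}

\begin{remark}[Krylov steps]
The first-order part of Theorem~\ref{thm:weak} uses only two properties of a step: a decrease of at least $a\norm d^3$, and a new gradient of norm at most $a'\norm d^2$. \citet{podorozhny2026} proves both for accepted Krylov steps that pass the residual test, when the block Hessians are bounded. With $r=(\eps/(2a'\sqrt B))^{1/2}$, the same proof bounds the number of accepted long steps by $\Delta/(ar^3)=\mathcal O(B^{3/4}\eps^{-3/2})$.
\end{remark}

\begin{remark}[The earlier curvature tolerance]
When its subsolver constants are of order $L$, the theorem of \citet{podorozhny2026} has a curvature tolerance of order $B^{-1/4}\sqrt{L\eps}+\delta$. Theorem~\ref{thm:strong}, applied with $\eps/\sqrt B$ in place of $\eps$, reaches this tolerance in $\mathcal O(1+B^{3/4}T)$ sweeps above the floor, compared with order $B^{5/4}T$ in \eqref{eq:source}.
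\end{remark}

\begin{remark}[Unknown coupling]
Suppose $\Delta$ is known and $T\ge B^{1/4}$. Try $\omega=2^jB^{-1/4}\sqrt{L\eps}$ for $j=0,1,\dots$, stop each run at the budget of Theorem~\ref{thm:main}(a), and test its output with one sweep. The budgets grow geometrically. An $\eps$-stationary point is therefore found in $\mathcal O(K^\star)$ sweeps, with $K^\star$ evaluated at $\omega(f)$.
\end{remark}

\begin{remark}[The logarithm in Lemma~\ref{lem:coupling}]
Consider $f(x)=\frac14(1+\norm x^2)\log(1+\norm x^2)$, a function in the spirit of \citet{kalton1979}. Its Hessian is a multiple of the identity plus $xx^\top/(1+\norm x^2)$, so $\delta(f)\le1$. Take $x=0$ in \eqref{eq:omega}, and let $s$ have blocks of equal norm with $\norm s\to\infty$. This gives $\omega(f)\ge\frac12\log B$. So the gap in Corollary~\ref{cor:delta} cannot be closed by improving Lemma~\ref{lem:coupling}(i).
\end{remark}

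\end{document}
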